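# Updating Dynamic Routing in Single Commodity Networks with a Nearly Optimal Number of Local Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract—In this paper, we ask how many local iterations are needed to update an optimal dynamic routing strategy after the state of a single commodity network changes. Sasaki and Hajek showed that a strategy optimal at all times is obtained by relaxing a solution of a quadratic flow problem. Suppose every node holds some traffic, and the flow on hand is at $\ell_1$ distance $R$ from a solution. We give a randomized method, in which each node sends one number to its neighbors per iteration, that finds the optimal net node rates to within expected $\ell_1$ error $\epsilon R+\omega$ in $O(J^5/\epsilon)$ iterations. Here $J$ is logarithmic in the number of nodes, the range of the data, and $1/\omega$. The resulting flow is nearly optimal at all times simultaneously.**

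**We also show that, for small $\omega$, local methods need order $1/\epsilon$ iterations in the worst case, even if only one time is of interest. Thus, up to logarithmic factors, routing well at all times takes no more iterations than routing well at one.**

## I. Introduction

### A. Purpose

In this paper, we study the iterative approach to dynamic routing of Sasaki and Hajek [1], which builds on work of Hajek and Ogier [2]. In that approach, a convex *initial flow* problem is solved, and the solution is used as a constant control that is *relaxed* as nodes empty. One flow then minimizes the traffic in the network at every time.

It is suggested in [1] that iterative methods should be useful for updating the initial flow after a change of state. This raises a question. Information travels one link per iteration, so the best one can hope for is a number of iterations proportional to the distance over which flow must be rerouted. Can this be achieved by one flow for all times, however unevenly the traffic is spread over the nodes? We show that it can, up to logarithmic factors.

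The quadratic problem of [1] is a parametric minimum cut problem. It can be solved centrally by parametric maximum flow [3] or by bisection with exact minimum cuts [4], and almost linear time flow algorithms are available [5]. We do not improve these running times. Among distributed algorithms, that of de Vos [6] finds an exact minimum cost flow in a number of rounds polynomial in the number of nodes. Those of Haeupler, Hershkowitz, and Saranurak [7] find approximate flows on paths of at most $h$ links in a number of rounds polynomial in $h$, for a single flow problem.

Iterative methods for the whole parametric problem include link balancing [8], accelerated gradient projection [9], and accelerated coordinate descent [10]. Their iteration bounds grow polynomially with the size or degree of the network. For a single value of the parameter, which here means a single time, Sherman's area convexity technique [11]–[13] gives a bound proportional to $1/\epsilon$ without such factors. Nguyen and Ene [10], for example, obtain such a bound for the densest subgraph, but use a different method for the full dense decomposition. We know of no earlier bound of this kind for the whole parametric problem.

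Our inner iteration is adapted from [11]–[13], and our outer loop is a bisection as in [4]. The difficulty is in combining them. Bisection saturates the links of each cut that it finds, but a cut found in few iterations can be far from minimum and can contain links of enormous capacity. The key to our method is to make capacity available only as it is used, at a small toll. The cuts are then nearly minimum for the capacity made available, and they are unlikely to obstruct the optimal flow.

The next two subsections give the model and the facts needed from [1]. The results are stated in Section II and the method in Section III. Section IV compares the bound with that of gradient projection and gives two examples. Section V concludes, and the proofs are in the Appendixes.

### B. The Network Model

A network consists of a directed graph $(N,L)$ without loops or parallel links, capacities $C_e\ge0$, and a destination $\delta$. Put $n=|N|$ and $V=N-\delta$. Node $i\in V$ initially holds traffic $x_i$ and receives traffic from outside at constant rate $r_i\ge0$. For a flow $f$, let $(Bf)_i$ be the flow into $i$ minus the flow out of $i$, for $i\in V$.

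A control is a measurable function $u$ with $0\le u(t)\le C$. The traffic evolves by $\dot x(t)=Bu(t)+r$ from $x(0)=x$, and $u$ is *admissible* if $x(t)\ge0$ for all $t$. Let $X^u(t)=\sum_{i\in V}x_i(t)$, and let $X^*(t)$ be its minimum over admissible controls.

We write $[a]_+=\max(a,0)$. Unless marked otherwise, $\|\cdot\|$ is the $\ell_1$ norm.

### C. Flow Relaxation and the Quadratic Problem

Let $K$ be the set of flows $0\le f\le C$ that saturate the links into $\delta$ and vanish on the links out of $\delta$. The vector of *net rates* of $f\in K$ is $\sigma(f)=Bf+r$. The sum of its coordinates is the same for all $f\in K$.

A *relaxation* of $f$ is an admissible control $u\le f$ with $u_{ij}(t)=f_{ij}$ whenever $x_i(t)>0$. Every relaxation satisfies [1, Sect. II]

$$X^u(t)\le\sum_{i\in V}[x_i+t\sigma_i(f)]_+ .\tag{1.1}$$

When all $x_i$ are positive, the quadratic initial flow problem is

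$$(P)\qquad \min\Big\{\sum_{i\in V}\frac{\sigma_i(f)^2}{2x_i}: f\in K\Big\}.$$

All its solutions have the same net rates $\sigma^*$. By [1, Theorem 2 and (A.2.6)],

$$X^*(t)=\sum_{i\in V}[x_i+t\sigma_i^*]_+\qquad\text{for all }t>0.\tag{1.2}$$

## II. The Number of Iterations Needed to Update an Initial Flow

Suppose a flow $f^0\in K$ is on hand, for instance a solution for an earlier state. Define

$$R=\min\{\|f^*-f^0\|: f^*\text{ solves }P\}.$$

Let $U\ge2$ be a number such that

$$C_e\le U,\qquad r_i\le U,\qquad 1/U\le x_i\le U\qquad(e\in L,\ i\in V).\tag{2.1}$$

Fix tolerances $\epsilon,\omega\in(0,1]$, and put

$$J=\lceil\log_2(4n^2U^3/\omega)\rceil .$$

Node $i$ knows $x_i$, $r_i$, the values of $C$ and $f^0$ on its own links, and $n,U,\epsilon,\omega$. It does not know $R$. The nodes also share $J$ independent uniform random numbers, which can be distributed before the data are known.

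In one *local iteration*, each node of $V$ performs a number of real operations proportional to its degree and sends one real number to all its neighbors in $V$. Messages may cross a link in either direction. The destination takes no part.

*Theorem 1:* Assume (2.1). The method of Section III uses $O(J^5/\epsilon)$ local iterations and produces $f\in K$ with

$$E\|\sigma(f)-\sigma^*\|\le\epsilon R+\omega.\tag{2.2}$$

The proof is in Appendix II. The coordinates of $\sigma(f)-\sigma^*$ sum to zero, so their positive parts sum to half the norm. Hence (1.1) and (1.2) give the following.

*Corollary 1:* In the setting of Theorem 1, there is a random variable $\Theta$ with $E\Theta\le(\epsilon R+\omega)/2$ such that

$$X^u(t)\le X^*(t)+t\,\Theta$$

for all $t>0$ and all relaxations $u$ of $f$.

In particular, for any nonnegative weight function $\phi$, the expected excess in $\int\phi(t)X^u(t)\,dt$ is at most $\frac12(\epsilon R+\omega)\int t\phi(t)\,dt$. The method does not need to know $\phi$.

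To interpret $R$, let $f^*$ attain the minimum, and decompose $f^*-f^0$ into path and cycle flows conforming to its signs. There are no cycles, since deleting one would give a nearer solution. The paths have total value $\frac12\|\sigma(f^0)-\sigma^*\|$. Therefore

$$R=\tfrac12\,\bar h\,\|\sigma(f^0)-\sigma^*\|,$$

where $\bar h$ is the mean number of links in these paths, weighted by value.

*Corollary 2:* Assume (2.1). If $h\ge\max(1,\bar h)$, then $O(hJ^5)$ local iterations give expected error at most $\frac12\|\sigma(f^0)-\sigma^*\|+\omega$. If $h\geq 1$ bounds the length of every simple undirected path in $V$, then $j$ successive runs with fresh random numbers give expected error at most $2^{-j}\|\sigma(f^0)-\sigma^*\|+2\omega$.

This follows by taking $\epsilon=1/h$.

*Remark:* If some nodes are empty, replace $x_i$ by $\max(x_i,1/U)$, as in [1, Sect. III-B]. By (1.1) and (1.2), $X^*(t)$ is the minimum over $K$ of the right side of (1.1), so it increases by at most $n/U$. Corollary 1 then holds with an added term $n/U$, where $R$ refers to the modified problem. The number of iterations grows only as a power of $\log U$.

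We turn to the lower bound. Call a method *$k$-local* if its output on each link is determined by the network, $r$, $f^0$, shared random numbers, and the values $x_i$ within $k$ hops of the ends of the link. Hops are counted in $V$ and ignore direction. This allows messages of any size and any amount of computation.

*Theorem 2:* For each $k\ge1$, there are a network with $4k+4$ nodes, a flow $f^0$, and two states satisfying (2.1) with $U=2$, with the following properties. In both states $R\le2k+1$ and $X^*(2)=0$. For any $k$-local method, one of the states gives $EX^u(2)\ge1/2$, whichever relaxation $u$ of the output is used.

The proof is in Appendix III. A $k$-local method that guarantees (2.2), or just the conclusion of Corollary 1 at $t=2$, must therefore have

$$(2k+1)\epsilon+\omega\ge1/2 .$$

For $\omega\le1/4$, this forces $k\ge 1/(8\epsilon)-1/2$. So the iteration count of Theorem 1 is optimal in the worst case, apart from the factor $J^5$.

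## III. The Iterative Method

### A. Corrections to the Initial Flow

Replace each link $e=(i,j)$ having both ends in $V$ by two *arcs*: one from $i$ to $j$ of capacity $C_e-f^0_e$, and one from $j$ to $i$ of capacity $f^0_e$. Let $A$ be the set of arcs, with parallel arcs kept distinct, and let $c$ be their capacities.

A *correction* is a vector $g$ on $A$ with $0\le g\le c$. Adding its forward values to $f^0$ and subtracting its backward values gives a flow in $K$ with net rates

$$\sigma(g)=s+Bg,\qquad s=\sigma(f^0).$$

Here $B$ acts on arcs as it does on links. A nearest solution of $P$ corresponds to a correction $g^*$ with $\|g^*\|=R$.

We use the constants

$$\kappa=\frac{\epsilon}{40J},\quad \eta=\frac{\kappa}{6J^2},\quad \beta=\frac{\omega}{40J},\quad \gamma=\frac{\omega}{n^2},\quad k=\Big\lceil\frac{25J}{\eta}\Big\rceil .$$

### B. An Iteration for One Threshold

The subroutine $\mathrm{CUT}(A',w,b)$ takes a set $A'\subset A$, a vector $0\le w\le c$, and $b\in\mathbb R^V$. It approximately minimizes

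$$T(g)+\sum_{i\in V}[b_i+(Bg)_i]_+,\qquad\text{where } T(g)=\kappa\sum_{a\in A'}[g_a-w_a]_+,$$

over corrections supported on $A'$. Flow up to $w_a$ is thus free, and further flow pays toll $\kappa$.

Split each arc of $A'$ into two parallel *pieces*, one with capacity $w_a$ and toll $0$, the other with capacity $c_a-w_a$ and toll $\kappa$. Discard pieces of capacity zero. For a piece $a$ from $i$ to $j$, with capacity $\hat c_a$ and toll $\tau_a$, and for node values $y(l)$, write

$$\pi_a(l)=\tau_a+y_j(l)-y_i(l),\qquad q_a(l)=\tfrac12\big(y_i(l)^2+y_j(l)^2\big).$$

Start with $g_a(0)=\min(\hat c_a,\gamma)$, $H(0)=y(0)=0$, and $z(0)=0$.

*$l$th Iteration of CUT, for $1\le l\le k$:*

1. For each piece, set
$$g_a(l)=\min\Big\{\hat c_a,\ g_a(l-1)\exp\Big(-\frac{\pi_a(l-1)+z_a(l-1)}{25}\Big)\Big\}.$$
2. Set $H(l)=H(l-1)+b+Bg(l)$. Let $d_i(l)$ be the sum of $g_a(l)$ over the pieces incident to $i$.
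3. Let $y_i(l)$ be the least maximizer of $yH_i(l)-\frac12d_i(l)y^2$ over $y\in[0,1]$, and send it to the neighbors of $i$.
4. Set $z(l)=\pi(l)-\pi(l-1)+q(l)-q(l-1)$.

The output $(\bar g,\bar y)$ is the average of $(g(l),y(l))$ over $1\le l\le k$, with the pieces of each arc added together.

Both ends of a piece can compute its flow, so each iteration is local. The value $y_i$ is the accumulated excess at $i$ divided by the flow at $i$, clipped to $[0,1]$. The use of a flow-weighted quadratic together with multiplicative updates comes from [11]–[13]. The term $z$ is an optimistic correction in the sense of [14].

*Lemma 1:* For every correction $g$ supported on $A'$,

$$T(\bar g)+\sum_{i\in V}[b_i+(B\bar g)_i]_+\le T(g)+\bar y\cdot(b+Bg)+\eta\|g\|+\beta.\tag{3.1}$$

The rate in the lemma is that of [11], [12]. We need capacity constraints and an error proportional to $\|g\|$, so a direct proof is given in Appendix I.

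### C. Bisection with Opened Capacities

Each node keeps an interval $I_i$, with midpoint $m_i$, as its estimate of $\sigma_i^*/x_i$. At each stage, any two intervals are equal or have disjoint interiors. An arc from $i$ to $j$ is *level* if $I_i=I_j$, *descending* if $I_i$ lies above $I_j$, and *ascending* otherwise. Each arc also keeps an *opened capacity* $w_a\le c_a$.

Initially $I_i=[-nU^2,nU^2]$ for all $i$, and $w=0$. The following phase is performed $J$ times.

*One Phase of the Method:*

1. Let $g^{\rm fix}$ equal $w$ on descending arcs and zero elsewhere. Set $b_i=\sigma_i(g^{\rm fix})-x_im_i$.
2. Let $A'$ be the set of level arcs, and compute $(\bar g,\bar y)=\mathrm{CUT}(A',w,b)$.
3. On $A'$, replace $w_a$ by $\max(w_a,\bar g_a)$.
4. Take the next shared random number $\xi$, uniform on $[0,1]$. Node $i$ keeps the upper half of $I_i$ if $\bar y_i>\xi$, and the lower half otherwise.

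*Final Step:* Set $b_i=s_i-x_im_i$ and run $\mathrm{CUT}(A,c,b)$. Output the flow corresponding to $\bar g$.

A node can reconstruct its neighbors' intervals from their messages and the shared random numbers. The method therefore uses $(J+1)k=O(J^5/\epsilon)$ local iterations.

A descending arc is fixed at its opened capacity, which may be much smaller than its true capacity. The toll balances two errors. It is small enough that little of $g^*$ is shut out by this rule. It is also large enough, compared with $\eta$, to limit the total opened capacity, on which the error in Lemma 1 depends.

## IV. Comparison and Examples

Let $\Delta$ be the largest degree in $V$. The standard estimate [15] for $l$ steps of accelerated gradient projection on $P$, followed by the Cauchy–Schwarz inequality, gives

$$\|\sigma(f)-\sigma^*\|=O\left(\sqrt{\frac{\Delta\sum_ix_i}{\min_ix_i}}\;\frac{\|f^*-f^0\|_2}{l}\right).$$

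There are at most $\Delta|V|$ links within $V$, so $R\le\sqrt{\Delta|V|}\,\|f^*-f^0\|_2$. Apart from logarithmic factors and $\omega$, the bound of Theorem 1 is therefore never larger. It is smaller by a polynomial factor when the correction occupies a small part of the network, or when some nodes hold far less traffic than the average.

*Example (Dense Decomposition):* Given an undirected graph with $M$ edges, make each edge a link of capacity one, directed arbitrarily. Let $r_i$ be the outdegree of $i$, let $x_i=1$, and leave $\delta$ isolated. Then $\sigma^*$ is the vector of densities in the dense decomposition studied in [9], [10], and $R\le M$. Theorem 1 finds this whole vector to expected $\ell_1$ error $\epsilon M+\omega$ in $O(\epsilon^{-1}\log^5(n/\omega))$ iterations, for any degrees. This controls the total error over the nodes, while [9], [10] control the error at every node at a higher cost.

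*Example (Total Variation Denoising):* By duality, the vector $p_i=\sigma_i^*/x_i$ minimizes

$$\sum_{i\in V}\Big(\tfrac12x_ip_i^2-(r_i-C_{i\delta})p_i\Big)+\sum_{i,j\in V}C_{ij}[p_i-p_j]_+,$$

where absent links have capacity zero. Theorem 1 thus also applies to weighted total variation denoising on a directed graph, with error measured by $\sum_ix_i|p_i-p_i^*|$.

## V. Conclusion

An optimal initial flow can be updated by a local iteration that halves the expected error, up to the tolerance $\omega$, in a number of steps nearly proportional to the mean rerouting distance. The size of the network and the spread of the traffic enter only through logarithms. The same flow serves all times, and no local method is faster in the worst case by more than logarithmic factors, even for one time.

The method is randomized, is not a descent method, and has been analyzed in exact arithmetic. We have not optimized the constants or the power of $J$, and we report no experiments. We do not know whether a deterministic method sending one number per iteration attains the same bound.

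## Appendix I

### Proof of Lemma 1

Until the last paragraph, flows are indexed by pieces. Put

$$\mathcal L(g,y)=\tau\cdot g+y\cdot(b+Bg),\qquad \mathcal D(g|g')=\sum_a\Big(g_a\ln\frac{g_a}{g'_a}-g_a+g'_a\Big).$$

Fix $0\le g\le\hat c$ and $y\in[0,1]^V$, and let $v(l)=g(l)-g$. Write $\nabla F(l)=F(l)-F(l-1)$ for the backward difference. Sums over $l$ run from $1$ to $k$.

For a piece $a$ from $i$ to $j$, define

$$\zeta_a(l)=(\nabla y_i(l))^2+(\nabla y_j(l))^2,\qquad M_l=\tfrac12\sum_ag_a(l-1)\zeta_a(l),$$

with $\zeta(0)=0$ and $M_0=0$. Since $z_a=\nabla(y_j+y_j^2/2)-\nabla(y_i-y_i^2/2)$, we have

$$|z_a(l)|\le2,\qquad z_a(l)^2\le5\zeta_a(l),\qquad(\nabla q_a(l))^2\le2\zeta_a(l).$$

Also $|\pi_a|\le2$, so $g_a(l)\le e^{4/25}g_a(l-1)\le\frac54g_a(l-1)$.

Let $Q_l(y)=y\cdot H(l)-\frac12\sum_id_i(l)y_i^2$. Since $y(l-1)$ maximizes the concave quadratic $Q_{l-1}$ on the cube,

$$Q_{l-1}(y(l))\le Q_{l-1}(y(l-1))-M_l.$$

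It follows that

$$Q_l(y(l))\le Q_{l-1}(y(l-1))-M_l+y(l)\cdot(b+Bg(l))-q(l)\cdot\nabla g(l).$$

Sum this over $l$, using $Q_0(y(0))=0$ and $Q_k(y(k))\ge y\cdot H(k)-\|g(k)\|$. Since $\mathcal L(g(l),y(l))-\mathcal L(g,y(l))=\pi(l)\cdot v(l)$, we obtain

$$\begin{aligned}S&:=\sum_l\big[\mathcal L(g(l),y)-\mathcal L(g,y(l))\big]\\&\le\|g(k)\|+\sum_l\big[\pi(l)\cdot v(l)-q(l)\cdot\nabla g(l)-M_l\big].\end{aligned}\tag{A.1.1}$$

By the definition of $z$,

$$\begin{aligned}\pi(l)\cdot v(l)-q(l)\cdot\nabla g(l)={}&\big(\pi(l-1)+z(l-1)\big)\cdot v(l)+\nabla\big[(z-q)\cdot v\big](l)\\&-\big(z(l-1)+\nabla q(l)\big)\cdot\nabla g(l).\end{aligned}\tag{A.1.2}$$

The vector $g(l)$ minimizes $(\pi(l-1)+z(l-1))\cdot g'+25\mathcal D(g'|g(l-1))$ over $0\le g'\le\hat c$. By its optimality condition, the first term on the right of (A.1.2) is at most

$$25\big[\mathcal D(g|g(l-1))-\mathcal D(g|g(l))-\mathcal D(g(l)|g(l-1))\big].$$

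Taylor's theorem and $g_a(l)\le\frac54g_a(l-1)$ give

$$25\,\mathcal D(g(l)|g(l-1))\ge10\sum_a\frac{(\nabla g_a(l))^2}{g_a(l-1)}.$$

By Young's inequality, the last term of (A.1.2) exceeds $25\mathcal D(g(l)|g(l-1))$ by at most

$$\begin{aligned}\frac1{40}\sum_ag_a(l-1)\big(z_a(l-1)+\nabla q_a(l)\big)^2&\le\frac1{40}\sum_ag_a(l-1)\big(10\zeta_a(l-1)+4\zeta_a(l)\big)\\&\le\frac{25M_{l-1}+8M_l}{40}.\end{aligned}$$

The sum of these quantities is absorbed by $-\sum_lM_l$ in (A.1.1). The other terms telescope. Since $z(0)=q(0)=0$ and $|z_a(k)-q_a(k)|\le3$,

$$S\le4\|g(k)\|+3\|g\|+25\mathcal D(g|g(0))-25\mathcal D(g|g(k)).$$

The inequality $\mathcal D(g|g(k)/2)\ge0$ gives $\mathcal D(g|g(k))\ge\frac12\|g(k)\|-\|g\|\ln2$. There are at most $4n^2$ pieces, and $\hat c_a\le U\le\gamma e^J$, so $\mathcal D(g|g(0))\le(J-1)\|g\|+4\omega$. As $3+25\ln2<25$,

$$S\le25J\|g\|+100\,\omega.$$

The function $\mathcal L$ is affine in each argument. Dividing by $k$, and noting that $100\omega/k\le\beta$, we get

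$$\mathcal L(\bar g,y)-\mathcal L(g,\bar y)\le\eta\|g\|+\beta.$$

Now maximize over $y$ and return to arcs. The toll paid by the pieces of $\bar g$ is at least $T(\bar g)$. Any correction $g$ can be split into pieces that pay exactly $T(g)$, by filling the free pieces first. This proves (3.1). □

## Appendix II

### Proof of Theorem 1

The proof consists of four claims followed by a recursion. We use the conformal decomposition theorem [16, Ch. 1]. It states that any vector $v$ on $A$ is a sum of simple path and cycle flows that traverse $a$ forward only if $v_a>0$ and backward only if $v_a<0$. Each path runs from a node with $(Bv)_i<0$ to a node with $(Bv)_j>0$. Consequently, the paths with an end at $i$ have total value $|(Bv)_i|$.

*Definition:* A *box* is a nonempty set of corrections given by lower and upper bounds on each arc. Put $p_i(g)=\sigma_i(g)/x_i$. A member $g$ of a box is *balanced* if it minimizes $\sum_ix_ip_i(g)^2$ over the box. A path is *unsaturated* for $g$ if $g$ is below the upper bound on its forward arcs and above the lower bound on its backward arcs.

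The correction $g^*$ is balanced in the box $[0,c]$. Write $p^*=p(g^*)$. The first claim is the property that makes the initial flow problems of [1] interchangeable; see also Fujishige [17].

*Claim 1:* Let $g$ be balanced in a box.

a) If there is an unsaturated path from $i$ to $j$, then $p_i(g)\le p_j(g)$.

b) Let $\psi_i$ be convex functions on $\mathbb R$, with $\psi_i=\psi_j$ whenever $i$ and $j$ are joined by an arc whose bounds differ. Then $g$ minimizes $\sum_ix_i\psi_i(p_i(g))$ over the box.

*Proof:* Sending flow along the path changes the quadratic cost at rate $2(p_j(g)-p_i(g))$, which proves a).

For b), take $g'$ in the box and decompose $g'-g$. Each path, say from $i$ to $j$, is unsaturated for $g$ and has $\psi_i=\psi_j$. By convexity, the cost of $g'$ exceeds that of $g$ by at least the sum over paths of the path value times $\psi'_j(p_j(g))-\psi'_i(p_i(g))$, where right derivatives are used. Each term is nonnegative by a). □

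*Definition:* Consider the intervals and the vector $w$ after any number of phases. If $w\le w'\le c$ and $w'=w$ off the level arcs, let $G(w')$ be the box

$$g_a=w_a\ \text{(descending)},\qquad g_a=0\ \text{(ascending)},\qquad0\le g_a\le w'_a\ \text{(level)}.$$

Define

$$\Omega(g)=\sum_ix_i\operatorname{dist}(p_i(g),I_i),\qquad\Psi(g)=\sum_i[\sigma_i(g)-x_im_i]_+,$$

$$\nu=\min_{g\in G(w)}\Omega(g),\qquad\lambda=\sum_{a\text{ descending}}[g_a^*-w_a]_+,$$

$$Z=\nu+\lambda,\qquad Y=\kappa\|w\|.$$

Thus $\nu$ measures how far the intervals are from being attainable with the opened capacity, and $\lambda$ is the part of $g^*$ that has been shut out. By Claim 1b), a balanced member of $G(w')$ minimizes both $\Omega$ and $\Psi$ over $G(w')$. Since $G(w)\subset G(w')$, it has $\Omega\le\nu$.

*Claim 2:* Suppose also that $w'_a\ge g_a^*$ on level arcs, and let $g$ be balanced in $G(w')$. Then $\|\sigma(g)-\sigma^*\|\le2Z$.

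*Proof:* Decompose $g^*-g$. The paths have total value $\frac12\|\sigma(g)-\sigma^*\|$. Consider one of them, from $i$ to $j$. Its reverse is unsaturated for $g^*$ in $[0,c]$, so Claim 1a) gives

$$p_i(g)>p_i^*\ge p_j^*>p_j(g).\tag{A.2.1}$$

If the path used only level arcs, it would be unsaturated for $g$ in $G(w')$, contradicting Claim 1a). So it changes interval at least once.

Suppose first that it takes a step to a lower interval. This step cannot traverse an ascending arc backward, because there $g_a=0\le g_a^*$. It therefore traverses a descending arc forward. All such paths together have value at most $\lambda$.

For every other path, $I_i$ lies below $I_j$. Since $p_i^*\ge p_j^*$, either $p_i^*\ge\max I_i$ or $p_j^*\le\min I_j$. By (A.2.1), these cases give, respectively,

$$\sigma_i(g)-\sigma_i^*\le x_i\operatorname{dist}(p_i(g),I_i)\qquad\text{or}\qquad\sigma_j^*-\sigma_j(g)\le x_j\operatorname{dist}(p_j(g),I_j).$$

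Charge the path to $i$ in the first case and to $j$ in the second. The left sides are the total values of all paths with an end at these nodes. Hence the total charge is at most $\Omega(g)\le\nu$. □

Now fix one phase, and let a superscript $+$ denote values at its end. Put

$$\rho=\frac\eta\kappa=\frac1{6J^2},\qquad\alpha=2\kappa R+\beta.$$

We identify a vector on the level arcs with the correction obtained by adding $g^{\rm fix}$. The norm in (3.1) counts only the level arcs. With this convention $\sum_i[b_i+(Bg)_i]_+=\Psi(g)$. Note that $w^+$ is determined before $\xi$ is used, and that

$$T(\bar g)=\kappa\|w^+-w\|=Y^+-Y.$$

*Claim 3:* $Y^+\le(1+\rho)Y+2Z+\alpha$.

*Proof:* Let $g^1$ be balanced in the box $G(w')$ with $w'=\max(w,g^*)$ on level arcs. Let $g^2$ be balanced in the box with $w'=c$ on level arcs. The second box contains $\bar g$, so $\Psi(\bar g)\ge\Psi(g^2)$. The vectors $\sigma(g^1)$ and $\sigma(g^2)$ have equal sums, so Claim 2 gives

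$$\Psi(g^1)-\Psi(g^2)\le\tfrac12\|\sigma(g^1)-\sigma(g^2)\|\le2Z.$$

Apply (3.1) to $g^1$. We have $T(g^1)\le\kappa R$ and $\bar y\cdot(b+Bg^1)\le\Psi(g^1)$, and the norm of $g^1$ is at most $\|w\|+R$. Hence

$$Y^+-Y\le\kappa R+2Z+\eta(\|w\|+R)+\beta\le\rho Y+2Z+\alpha.\qquad\square$$

*Claim 4:* Conditionally on the earlier phases, $EZ^+\le Z+2\alpha+2\rho Y^+$.

*Proof:* Let $W=\{i:\bar y_i>\xi\}$. Let $A_{\rm out}$ and $A_{\rm in}$ be the arcs of $A'$ that leave and enter $W$. These are the arcs that become descending and ascending, respectively. Form $G(w^+)$ using the old intervals, and for $g$ in this box define

$$\Gamma(g)=\sum_{i\in W}[x_im_i-\sigma_i(g)]_++\sum_{i\notin W}[\sigma_i(g)-x_im_i]_++\sum_{a\in A_{\rm out}}(w_a^+-g_a)+\sum_{a\in A_{\rm in}}g_a.$$

Summing the net rates over $W$ shows that

$$\Gamma(g)=\Psi(g)-\sum_{i\in W}b_i+\sum_{a\in A_{\rm out}}w_a^+.$$

Let $g'$ be balanced in $G(w^+)$. This box contains $\bar g$, so $\Gamma(g')\le\Gamma(\bar g)$. The same $g'$ also has $\Omega(g')\le\nu$.

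Halving the intervals increases $\Omega(g')$ by at most the first two sums in $\Gamma(g')$. Next raise $g'$ to $w^+$ on $A_{\rm out}$ and lower it to zero on $A_{\rm in}$. This changes the net rates, in norm, by at most twice the last two sums, and it gives a member of the box defining $\nu^+$. Therefore

$$\nu^+\le\nu+2\Gamma(\bar g).\tag{A.2.2}$$

For $a\in A'$ from $i$ to $j$, let $D_a=\bar y_i-\bar y_j$. The arc belongs to $A_{\rm out}$ with probability $[D_a]_+$ and to $A_{\rm in}$ with probability $[-D_a]_+$. Node $i$ belongs to $W$ with probability $\bar y_i$. Thus

$$E\Gamma(\bar g)=\Psi(\bar g)-\bar y\cdot(b+B\bar g)+\sum_{a\in A'}\Big([D_a]_+(w_a^+-\bar g_a)+[-D_a]_+\bar g_a\Big),$$

$$E\lambda^+-\lambda=\sum_{a\in A'}[D_a]_+[g_a^*-w_a^+]_+.$$

Define $\tilde g$ on $A'$ by $\tilde g_a=\max(w_a^+,g_a^*)$ if $D_a>0$, and $\tilde g_a=0$ otherwise. The two sums over arcs add up to

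$$\sum_{a\in A'}D_a(\tilde g_a-\bar g_a)=-\bar y\cdot B(\tilde g-\bar g).$$

Hence, by (3.1),

$$E\Gamma(\bar g)+E\lambda^+-\lambda=\Psi(\bar g)-\bar y\cdot(b+B\tilde g)\le T(\tilde g)-T(\bar g)+\eta\|\tilde g\|+\beta.$$

Since $\tilde g\le w^++g^*$, we have $T(\tilde g)\le T(\bar g)+\kappa R$ and $\|\tilde g\|\le\|w^+\|+R$. The right side is therefore at most $\alpha+\rho Y^+$. Combining this with (A.2.2) and $\lambda^+\ge\lambda$ proves the claim. □

Let $Y_j$ and $Z_j$ be the values after $j$ phases. Initially $w=0$, no arc is descending, and $|s_i|/x_i\le nU^2$. So $Y_0=Z_0=0$. We show by induction that

$$EY_j\le3j^2\alpha,\qquad EZ_j\le3j\alpha\qquad(0\le j\le J).\tag{A.2.3}$$

The first bound implies $\rho EY_j\le\alpha/2$. If (A.2.3) holds for some $j<J$, then Claim 3 gives

$$EY_{j+1}\le\big(3j^2+\tfrac12+6j+1\big)\alpha\le3(j+1)^2\alpha.$$

Claim 4 then gives $EZ_{j+1}\le(3j+2+1)\alpha$, which completes the induction.

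It remains to analyze the final step. Let $\hat\sigma_i=x_im_i$, using the final intervals. They have half-length $nU^22^{-J}$, and $\sum_ix_i\le nU$. For $g$ as in Claim 2,

$$\|\hat\sigma-\sigma^*\|\le n^2U^32^{-J}+\Omega(g)+\|\sigma(g)-\sigma^*\|\le\frac\omega4+3Z_J.$$

In the last call to CUT the toll $T$ vanishes. Applying (3.1) to $g^*$ shows that the output $f$ satisfies

$$\sum_i[\sigma_i(f)-\hat\sigma_i]_+\le\sum_i[\sigma_i^*-\hat\sigma_i]_++\alpha.$$

Since $\sigma(f)$ and $\sigma^*$ have equal sums,

$$\|\sigma(f)-\sigma^*\|\le2\sum_i[\sigma_i(f)-\hat\sigma_i]_++2\sum_i[\hat\sigma_i-\sigma_i^*]_+\le2\|\hat\sigma-\sigma^*\|+2\alpha.$$

Taking expectations and using (A.2.3), we conclude that

$$E\|\sigma(f)-\sigma^*\|\le\frac\omega2+18J\alpha+2\alpha\le\frac\omega2+20J\alpha=\epsilon R+\omega.\qquad\square$$

## Appendix III

### Proof of Theorem 2

Let $m=k+1$, $V=\{1,\dots,4m-1\}$, and $r=0$. Each odd node has a link to $\delta$. Each even node $i$ has links to $i-1$ and $i+1$. All capacities are one. In the first state $x_1=2$, in the second state $x_{4m-1}=2$, and in both states every other node holds one unit.

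In the first state, let every even node $i$ send flow $1/2$ to $i+1$ and none to $i-1$. Then $\sigma_i=-x_i/2$ for all $i$. The ratios $\sigma_i/x_i$ are equal and the sum of the net rates is fixed, so this flow solves $P$. By (1.2), $X^*(2)=0$. Take this flow as $f^0$. Its mirror image solves $P$ for the second state and is at distance $2m-1=2k+1$ from $f^0$.

Node $2m$ has no incoming links. Under any relaxation, it sends at its two prescribed rates until it is empty. The amounts $a_-$ and $a_+$ that it sends to $2m-1$ and $2m+1$ by time 2 are thus determined by these rates, and $a_-+a_+\le1$.

The two states differ only at nodes $1$ and $4m-1$, which are at least $2k>k$ hops from the ends of the links of node $2m$. For a $k$-local method, $(a_-,a_+)$ therefore has the same distribution in both states.

In the first state, nodes $1,\dots,2m$ initially hold $2m+1$ units. By time 2 they can send at most $2m$ units to $\delta$, and their only other exit is the link to $2m+1$. Hence $X^u(2)\ge1-a_+$. By symmetry, $X^u(2)\ge1-a_-$ in the second state. The expectations of these two lower bounds sum to at least one, so one of them is at least $1/2$. □
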